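# The Cost of Non-Uniform Sampling in Transformed ℓ₁ Robust PCA: Matching Bounds for Every Concave Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transformed ℓ₁ (TL1) penalty moves from the rank to the nuclear norm as its internal parameter $a_1$ grows. Zhao, Zhang, Wang and Lou used it for robust principal component analysis under non-uniform sampling, and obtained their best error bounds for large $a_1$. We determine the worst-case risk of their estimator up to universal constants. Consider $n$ samples of an $m\times m$ matrix of rank $r$ with entries bounded by $\zeta$. Suppose the sampling probabilities are within a factor $\nu$ of uniform and the marginals are at most $G/m$. Over a wide range of sample sizes, the optimally tuned risk is of order
$$\zeta^2\,\frac{\nu rm}{n}\,\min\Big\{1+\frac{a_1}{a_*},\ \nu G\Big\},\qquad a_*=\zeta\sqrt{\frac{m^3}{Gn}} .$$
Thus small values of $a_1$ are minimax optimal, while large values lose a factor $\nu G$. The formula is a special case of one that holds for every concave penalty on the singular values. We also construct a single example on which the convex model and all TL1 models with large $a_1$ lose this factor, even when tuned against the ground truth. It shows that the linear dependence on $\nu$ stated for that regime is false, and that the quadratic dependence in Klopp's nuclear norm bound is sharp.

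**Keywords:** Robust principal component analysis, Transformed ℓ₁ regularization, General sampling distribution, Concave penalty, Non-asymptotic lower bound.

## 1 Introduction

Robust principal component analysis (RPCA) recovers a low-rank matrix from observations contaminated by sparse errors. The classical estimator penalizes the nuclear norm of one component and the ℓ₁ norm of the other [6]. For bounded matrices and noisy, nearly uniform samples, such estimators attain the mean squared error $rm/n$ up to a logarithm and a corruption term [9, 10, 14]. Sharp matrix concentration can remove the logarithm in matrix completion [8, 12].

Less is known when the sampling is far from uniform. Klopp [7, Theorem 7] proved a bound of order $\nu^2G\,rm\log m/n$ for the box-constrained nuclear norm estimator. Zhao, Wang and Lou [18, Theorem 2] obtained the same order for TL1 with a large internal parameter. Zhao, Zhang, Wang and Lou [19] extended TL1 to RPCA. They state the order $\nu G\,rm\log m/n$ for large $a_1$ and a slower rate for small $a_1$, and they leave sharper bounds as an open direction. In their experiments TL1 outperforms the convex model, particularly under non-uniform sampling. Upper bounds alone cannot establish such an advantage.

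The closest negative result is that of Salakhutdinov and Srebro [15]. They argued that no single nuclear norm weight can serve two blocks sampled at very different rates. Their example has unbalanced marginals and entries that are never sampled. We use the same tension between overfitting and underfitting, which also underlies Bellec's lower bounds for convex penalties [4]. In sparse regression, Zhang and Zhang [16] give upper bounds for global minimizers with general concave penalties, and Zhang, Wainwright and Jordan [17] give lower bounds for local minimizers. We are not aware of a lower bound that matches the dependence on $\nu$ and $G$ in [7, 18], or of any lower bound for the TL1 estimator beyond the minimax rate.

The main difficulty is to exclude small penalty weights. When $n\ll m^2$, fitting the noise at the sampled entries need not cause a large error. We show that the box constraint makes overfitting harmful throughout our range of sampling rates: it clips skewed noise, and the resulting bias spreads to the unobserved entries. Our **contributions** are as follows.

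1. **Lower bound for every penalty:** We bound the worst-case error from below for all concave penalties on the two components and all weights (Theorem 2).
2. **Matching upper bound:** We prove an upper bound with the same dependence on $r,m,n,\nu,G$ and the penalty, with no logarithmic factor (Theorem 1 and Corollary 1).
3. **Separation under oracle tuning:** On one example, TL1 with a small internal parameter beats every tuning of the convex model by a factor of order $\nu G$ (Theorem 3).

## 2 Model and estimators

### 2.1 Problem setup

We use the model of [9, 19] for square matrices. Let $L_0,S_0\in\mathbb R^{m\times m}$ satisfy
$$\operatorname{rank}(L_0)\le r,\qquad \|L_0\|_\infty\le\zeta,\qquad \|S_0\|_\infty\le\zeta .$$
Let $s_0$ be the number of nonzero entries of $S_0$, and let $\mathcal I$ be the set of its zero entries. We observe
$$Y_i=\langle T_i,L_0+S_0\rangle+\sigma\xi_i,\qquad i=1,\dots,N=n+s_0,$$
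where each $T_i$ is the indicator matrix of one entry. The first $n$ locations are i.i.d. from an unknown distribution $\Pi=(\pi_e)$ on $\mathcal I$. The other $s_0$ locations list the support of $S_0$. The $\xi_i$ are i.i.d., independent of the locations, with mean zero and variance one.

**Notations:** We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. The spectral, nuclear, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_\infty$. Also $\|A\|_\Pi^2=\sum_e\pi_eA_e^2$, and $J$ is the all-ones matrix. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. In particular, they never depend on $\nu$, $G$ or the penalties.

### 2.2 Problem formulation

Call $p:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, nondecreasing, and vanishes exactly at $0$. Put $P(L)=\sum_jp(\sigma_j(L))$. For admissible $p,\phi$ and weights $\lambda_1,\lambda_2>0$, let $(\hat L,\hat S)$ be any global minimizer of
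$$Q(L,S)=\frac1N\sum_{i=1}^N\big(Y_i-\langle T_i,L+S\rangle\big)^2+\lambda_1P(L)+\lambda_2\sum_e\phi(|S_e|)\tag{1}$$
subject to $\|L\|_\infty,\|S\|_\infty\le\zeta$.

The TL1 model of [19] has $p(t)=(a_1+1)t/(a_1+t)$, and $\phi$ of the same form with parameter $a_2$. The convex model is the case $a_1=a_2=\infty$. For bounded noise and sufficiently large $\lambda_2$ we have $\hat S=0$, so our lower bounds also cover the estimators of [7, 18].

The risk depends on $p$ through one number. Set $a_*=\zeta\sqrt{m^3/(Gn)}$, and define $\tau>0$ and $\Lambda(p)$ by
$$\frac{\tau^2}{p(\tau)}=\nu G\,\frac{a_*^2}{p(a_*)},\qquad \Lambda(p)=\frac{p(\tau)}{p(a_*)}=\frac{\tau^2}{\nu Ga_*^2}.\tag{2}$$
Since $t/p(t)$ is continuous and nondecreasing on $(0,\infty)$, the solution $\tau$ exists and is unique, and $1\le\Lambda(p)\le\nu G$. Multiplying $p$ by a constant does not change $\Lambda(p)$.

## 3 Theoretical properties

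**Assumption 1.** Every row and every column has $\Pi$-probability at most $G/m$.

**Assumption 2.** For every $e\in\mathcal I$, $\ 1/(\nu|\mathcal I|)\le\pi_e\le\nu/|\mathcal I|$.

**Assumption 3.** For all real $u$, $\ \mathbb E\exp(u\sigma\xi_1)\le\exp(u^2\zeta^2/2)$.

The first two assumptions are those of [19]. The third is more restrictive than the sub-exponential condition used there, so our lower bounds apply to that model as well. Throughout, $m$ is even and exceeds a universal constant, $s_0\le n/2$, and
$$1\le G\le\nu,\qquad \nu m\log m\cdot\max\{r,\log m\}\le n\le m^2/G.\tag{3}$$
All proofs are in Appendix A.

### 3.1 Error bound analysis

We begin with the upper bound.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Suppose Assumptions 1–3 hold, and take*
$$\lambda_1p(a_*)=C_0\zeta^2\frac mn,\qquad \lambda_2\phi(\zeta)\ge\frac{C_0\zeta^2}{n}\Big(\log m+\frac{\nu n}{m^2}\Big).\tag{4}$$
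*Then*
$$\mathbb E\,\frac{\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2}{m^2}\le C\nu\zeta^2\,\frac{\Lambda(p)\,rm+s_0}{n}.$$

Under (4), $\hat S=0$ with high probability, and the box alone limits the effect of the corruptions. The next theorem shows that no other choice of weights or of sparse penalty improves the first term.

**Theorem 2.** *Fix admissible $p,\phi$ and any $\lambda_1,\lambda_2>0$. There is a model satisfying Assumptions 1–3, with $S_0=0$, in which with probability at least $1/2$ every global minimizer of (1) satisfies*
$$\frac{\|\hat L-L_0\|_F^2}{m^2}\ge c\,\zeta^2\min\Big\{\Lambda(p)\frac{\nu rm}{n},\ \frac1{G\log m}\Big\}.\tag{5}$$

To combine the two bounds, fix $\phi$ and let
$$\mathcal R(p)=\inf_{\lambda_1,\lambda_2>0}\ \sup\ \mathbb E\,\|\hat L-L_0\|_F^2/m^2,$$
where the supremum is over all models with $S_0=0$ that satisfy Assumptions 1–3.

**Corollary 1.** *The minimax risk over these models is of order $\zeta^2\nu rm/n$. If $n\ge\Lambda(p)\,\nu G\,rm\log m$, then*
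$$\mathcal R(p)\asymp\Lambda(p)\,\zeta^2\frac{\nu rm}{n}.$$
*For TL1, $\Lambda(p)$ lies between $\frac14\min\{1+a_1/a_*,\nu G\}$ and $\min\{1+a_1/a_*,\nu G\}$.*

Thus $\Lambda(p)$ is the factor by which the penalty misses the minimax rate. Solving (2) gives the following orders.

| Penalty | $p(t)$ | $\Lambda(p)$ |
|---|---|---|
| Rank | $\mathbf 1\{t>0\}$ | $1$ |
| Logarithmic | $\log(1+t/a_*)$ | $\log(2\nu G)$ |
| Schatten-$\gamma$, $0<\gamma<1$ | $t^\gamma$ | $(\nu G)^{\gamma/(2-\gamma)}$ |
| TL1 or capped ℓ₁ | $t/(a+t)$ or $\min\{t,a\}$ | $\min\{1+a/a_*,\nu G\}$ |
| Nuclear norm | $t$ | $\nu G$ |

Under uniform sampling all admissible penalties have the same worst-case order. As $\nu G\to\infty$, TL1 remains minimax optimal exactly when $a_1=O(a_*)$. The slower rate for small $a_1$ in [19] is obtained with a weight $\lambda_1$ much larger than the one in (4), and is not a property of the penalty.

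**Remark 1.** When $G=1$, all marginals are uniform, and the nuclear norm still loses a factor $\nu$. Weighting it by the marginals of $\Pi$, as in [14, 15], has no effect in this case.

### 3.2 Known noise and oracle tuning

The proof of Theorem 2 chooses between a noisy and a noiseless example. Knowing the noise distribution does not help TL1, at least when $G$ is not small.

**Proposition 1.** *There is one noise distribution satisfying Assumption 3 with the following property. Let $G$ exceed a universal constant, let $p$ be any TL1 penalty, let $\lambda_1>0$ be arbitrary, and let $\lambda_2$ satisfy (4). Then for some $\Pi$ satisfying Assumptions 1–2 and some $L_0$, with $S_0=0$, the bound (5) holds in expectation.*

The simulations in [19] select all four hyperparameters by comparison with the ground truth. For large $a_1$, the lower bound survives even this procedure.

**Theorem 3.** *Let $r\ge2$ and $G\ge2$, and let $\nu$ exceed a universal constant. There is one model satisfying Assumptions 1–3, with $S_0=0$ and a product distribution $\Pi$, in which the following holds with probability at least $4/5$. Simultaneously for all*
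$$a_1\in[\nu Ga_*,\infty],\qquad a_2\in(0,\infty],\qquad \lambda_1,\lambda_2>0,$$
*every global minimizer of the TL1 model satisfies*
$$\frac{\|\hat L-L_0\|_F^2}{m^2}\ge c\,\zeta^2\min\Big\{\frac{\nu^2G\,rm}{n},\ \frac1G\Big\}.$$

On the same model, Theorem 1 gives risk $O(\zeta^2\nu rm/n)$ for every $a_1\le a_*$.

**Remark 2.** Take $\zeta=1$, $r=G=2$, $\nu=m^{1/4}$ and $n=m^2/2$. For $a_1\ge m$, Theorem 3 gives an error of at least $cm^{-1/2}$. Scenario (i) of the corollary on exactly low-rank matrices in [19, Section 3.1] asserts $O(m^{-3/4}\log m)$. The factor $\nu$ in its leading term must therefore be replaced by $\nu^2$, as in [7, 18]. In the proof there, an inequality of the form $x^2\le\nu bx$ is solved as $x^2\le\nu b^2$. This does not affect the stated order when $\nu$ is bounded.

## 4 Conclusion and future work

The optimally tuned worst-case risk of box-constrained RPCA with a concave spectral penalty is governed by the scalar equation (2). For TL1, it increases with the internal parameter from the minimax rate to $\nu G$ times that rate. This gives a provable advantage of TL1 over the convex model under non-uniform sampling.

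Several questions remain. Our results concern global minimizers, so they do not show that ADMM attains this advantage. For $a_*\ll a_1\ll\nu Ga_*$, the matching lower bound covers weights fixed in advance but not data-driven weights. The overfitting example uses skewed noise and entries on the boundary of the box, and we do not know whether both can be avoided. We also make no claim that the corruption term in Theorem 1 is sharp.

## Appendix A Theoretical proofs

By rescaling we take $\zeta=1$, and we absorb $\lambda_1,\lambda_2$ into $p,\phi$. Put $D=n/m$. Then (2) and (3) give
$$a_*=\frac m{\sqrt{GD}},\qquad \frac{\tau^2}{p(\tau)}=\frac{\nu m^2}{Dp(a_*)},\qquad \frac{r\tau^2}{m^2}=\Lambda(p)\frac{\nu rm}n,\tag{6}$$
$$\nu\log^2m\le D\le m,\qquad r\le\frac{D}{\nu\log m}.\tag{7}$$
Write $\mathcal TA=(\langle T_i,A\rangle)_{i\le n}\in\mathbb R^n$, and let $K=\sum_{i\le n}T_i$ be the matrix of sample counts. Let $g$ be a standard Gaussian vector and $\epsilon$ a Rademacher vector, both independent of everything else.

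### A.1 Auxiliary lemmas

We use four standard facts.

**(F1)** By concavity, $p(s)\min\{1,x/s\}\le p(x)\le p(s)\max\{1,x/s\}$ for $s>0$. If $\operatorname{rank}X\le k$, then $P(X)\le kp(\|X\|_*/k)$.

**(F2)** Rotfel'd's inequality states that $P(A+B)\le P(A)+P(B)$. Mirsky's inequality states that $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\|A-B\|_F^2$. Setting rows to zero increases no singular value. See [5].

**(F3)** If the $\eta_i$ are independent and $\mathbb Ee^{u\eta_i}\le e^{u^2/2}$ for all $u$, then $\mathbb Ef(\eta)\le\mathbb Ef(Cg)$ for every convex $f$. To see this, treat one coordinate at a time. Symmetrize, note that $|\eta_i-\eta_i'|$ is stochastically smaller than $C(1+|g_i|)$, and use $\operatorname{sign}g_i=\sqrt{\pi/2}\,\mathbb E[g_i\mid\operatorname{sign}g_i]$.

**(F4)** If $f$ is $\ell$-Lipschitz on the range of the functions $x_i$, then for any function $b$,
$$\mathbb E\sup_\theta\Big\{b(\theta)+\sum_i\epsilon_if(x_i(\theta))\Big\}\le\mathbb E\sup_\theta\Big\{b(\theta)+\ell\sum_i\epsilon_ix_i(\theta)\Big\}.$$
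This is the contraction inequality of [13, Theorem 7].

Call the design *regular* if all row and column sums of $K$ are at most $2GD$ and $\|K\|_\infty\le8D/\log m$.

**Lemma 1.** *The design is regular with probability at least $1-m^{-2}$. Given a regular design, $\|\sum_{i\le n}g_iT_i\|\le C\sqrt{GD}$ holds in expectation and with probability at least $1-m^{-2}$. Moreover, $\mathbb E\|K-\mathbb EK\|\le C\sqrt{GD}$.*

*Proof.* Row and column sums have mean at most $GD$. By (7), each entry has mean at most $2\nu n/m^2\le2D/\log^2m$. Chernoff's inequality and a union bound give the first claim.

Bandeira and van Handel [1] prove that an $m\times m$ matrix with independent $N(0,b_{kl}^2)$ entries has expected norm at most
$$C\big(\max_k\|b_{k\cdot}\|_2+\max_l\|b_{\cdot l}\|_2+\|b\|_\infty\sqrt{\log m}\big).$$
Apply this with $b_{kl}^2=K_{kl}$. Gaussian concentration, with Lipschitz constant $\|b\|_\infty$, gives the probability bound.

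Finally, symmetrization gives $\mathbb E\|K-\mathbb EK\|\le\sqrt{2\pi}\,\mathbb E\|\sum g_iT_i\|$. Irregular designs contribute at most $nm^{-2}\le1$ to the last expectation. ∎

The next lemma avoids the logarithm that a covering argument would introduce. It combines Fekete points with the tensor power device used by Barvinok [2, 3].

**Lemma 2.** *Let a cone $\mathcal C\subset\mathbb R^n$ be the image of a polynomial map of degree at most two on $\mathbb R^v$. There are at most $8^v$ unit vectors $u_j$ such that*
$$|\langle w,x\rangle|\le8\|x\|_2\max_j|\langle w,u_j\rangle|\qquad\text{for all }w\in\mathbb R^n,\ x\in\mathcal C.$$

*Proof.* We may assume $\mathcal C\ne\{0\}$. Let $U$ be the closure of the set of unit vectors in $\mathcal C$. The functions $u\mapsto\langle w,u\rangle^v$ pull back to polynomials of degree at most $2v$ in $v$ variables. On $U$ they therefore span a space of dimension $\ell\le\binom{3v}v\le8^v$.

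Take a basis $f_1,\dots,f_\ell$ and points $u_1,\dots,u_\ell\in U$ that maximize $|\det(f_i(u_j))|$. By Cramer's rule, every $f$ in the space satisfies $\sup_U|f|\le\sum_j|f(u_j)|$. Apply this to $\langle w,\cdot\rangle^v$ and take $v$-th roots. ∎

Define $\Psi(\Delta)=m\sum_j\min\{1,\sigma_j(\Delta)/a_*\}$.

**Lemma 3.** *For every $A\ge1$ there is a constant $C_A$, depending only on $A$, such that*
$$\mathbb E\sup_{\Delta\in\mathbb R^{m\times m}}\big\{A\langle g,\mathcal T\Delta\rangle-\|\mathcal T\Delta\|_2^2-C_A\Psi(\Delta)\big\}\le C_Am .$$

*Proof.* The supremum is at most $A^2\|g\|_2^2/4$. By Cauchy–Schwarz, the exceptional events in Lemma 1 contribute at most $CA^2n/m\le CA^2m$. So we fix a regular design.

Let $k\ge1$ be an integer. If $\Psi(\Delta)\le km$, splitting the singular values at $a_*$ gives $\Delta=X+Z$ with $\operatorname{rank}X\le k$ and $\|Z\|_*\le ka_*$. Let $\mathcal Z_k=\{\mathcal TZ:\|Z\|_*\le ka_*\}$. By Lemma 1,
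$$\sup_{z\in\mathcal Z_k}\langle g,z\rangle=ka_*\Big\|\sum g_iT_i\Big\|\le Ckm,$$
both in expectation and outside the exceptional event. Sudakov's inequality bounds the logarithm of the $\varepsilon$-covering number by a constant times $(\text{Gaussian width}/\varepsilon)^2$. Hence $\mathcal Z_k$ contains a $\sqrt{km}$-net of size at most $e^{Ckm}$.

For each net point $z_0$, apply Lemma 2 with $v=2km+1$ to the cone
$$\{\mathcal T(UV^\top)+bz_0:\ U,V\in\mathbb R^{m\times k},\ b\in\mathbb R\}.$$
This produces at most $e^{C'km}$ unit vectors $u$ in total, none depending on $g$. Let $M_k$ be the maximum of $|\langle g,u\rangle|$ over them.

Choose $z_0$ within $\sqrt{km}$ of $\mathcal TZ$, and write $\mathcal T\Delta=(\mathcal TX+z_0)+(\mathcal TZ-z_0)$. Outside the exceptional event,
$$\langle g,\mathcal T\Delta\rangle\le8M_k\big(\|\mathcal T\Delta\|_2+\sqrt{km}\big)+Ckm .$$
Consequently $A\langle g,\mathcal T\Delta\rangle-\|\mathcal T\Delta\|_2^2\le CA^2(M_k^2+km)$.

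Since $\mathbb P(M_k^2>x)\le2e^{C'km-x/2}$, we have $\sum_k\mathbb E(M_k^2-4C'km)_+\le C$. For each $\Delta$, take $k=\max\{1,\lceil\Psi(\Delta)/m\rceil\}$. Then $km\le\Psi(\Delta)+m$, and the lemma follows. ∎

The remaining lemmas serve the lower bounds, so from here to the end of this subsection $S_0=0$. We first eliminate $S$. For a sampled entry $e$, let $\bar Y_e$ be the mean of its observations, and let $\bar Y_e^{\,c}$ be the projection of $\bar Y_e$ onto $[-1,1]$. For $x\ge0$ put
$$\rho_k(x)=\min_{0\le s\le1}\Big\{\frac kn(x-s)^2+\phi(s)\Big\},$$
and define
$$F(L)=\sum_{e:K_e\ge1}\Big[\rho_{K_e}(|\bar Y_e-L_e|)-\rho_{K_e}(|\bar Y_e-\bar Y^{\,c}_e|)\Big]+P(L).\tag{8}$$

**Lemma 4.** *Every $\hat L$ minimizes $F$ over $\|L\|_\infty\le1$, and each bracket in (8) is nonnegative on that set. The functions $\rho_k$ are nondecreasing, vanish only at $0$, and satisfy*
$$\rho_1\le\rho_k\le k\rho_1,\qquad \rho_1(ux)\ge u^2\rho_1(x)\quad\text{for }u,x\in(0,1].$$

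*Proof.* Minimizing (1) over $S$ entry by entry gives $F$ plus a constant. If $s$ is optimal at $x$ and $x'<x$, then $\min\{s,x'\}$ costs no more at $x'$. So $\rho_k$ is nondecreasing, and the brackets are nonnegative.

An optimal $s$ at $ux$ can be taken in $[0,ux]$. Then $s/u$ is feasible at $x$, and by (F1) it costs at most $u^{-2}$ times as much. The other claims are immediate. ∎

**The boundary example.** Call the first $h=\lceil m/G\rceil$ rows *heavy* and the others *light*. Give each light entry probability $1/(\nu m^2)$, and spread the remaining mass uniformly over the heavy entries. The heavy mass is at least $1-(1-1/G)/G\ge3/4$. Each heavy entry has probability between $1/m^2$ and $1/(hm)\le G/m^2$. This is a product distribution with uniform column marginals, and it satisfies Assumptions 1–2.

Let $L_0=1$ on the heavy rows. Take the noise
$$\sigma\xi_i=\delta_i-q,\qquad \delta_i\sim\mathrm{Bernoulli}(q),\tag{9}$$
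where $q\le1/20$ is a universal constant fixed below. Assumption 3 holds by Hoeffding's lemma. Call sample $i$ a *spike* if $\delta_i=1$. Let $\mathcal A$ be the event on which:

1. each column has at most $2D$ samples;
2. the heavy rows have at most $2qn$ spikes, and the light rows have at most $2qn/G$;
3. at least $n/4$ distinct heavy entries are sampled and have no spike;
4. $\|K-\mathbb EK\|\le C_1\sqrt{GD}$.

For a constant $C_1$ independent of $q$, and for large $m$, we have $\mathbb P(\mathcal A)\ge0.9$. Items 1 and 2 follow from Chernoff's inequality, and item 4 from Lemma 1 and Markov's inequality. For item 3, note that $n\pi_e\le1$, so the expected number of distinct sampled heavy entries is at least $\frac34(1-e^{-1})n>0.47n$. Apply the bounded differences inequality and subtract the spikes.

Set $c_1=\min\{2^{-10},1/(96C_1)\}$, and fix $q$ so that $21\sqrt q<c_1$. Define
$$B=qm\sqrt{D/G}=qDa_*,\qquad \kappa=n\rho_1(q)>0 .$$
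By (7) and Lemma 4, for large $m$,
$$2m\le\sqrt q\,B,\qquad n\rho_1(q/2)\ge\kappa/4,\qquad n\rho_1(1)\le\kappa/q^2 .\tag{10}$$

The next lemma says that every accurate matrix has a large objective value.

**Lemma 5.** *In the boundary example, suppose $\mathcal A$ holds and $0<s\le qa_*$. Let $\|L\|_\infty\le1$, and let $E$ equal $J-L$ on the heavy rows and zero elsewhere. If $\|E\|_F^2\le c_1Bs$, then*
$$F(L)\ge c_1\min\{\kappa,\ Bp(s)/s\}.$$

*Proof.* The entries in item 3 have $\bar Y_e=1-q$. If at least $n/8$ of them have $E_e\le q/2$, their brackets sum to at least $(n/8)\rho_1(q/2)\ge\kappa/32$, and we are done.

Otherwise $\langle K,E\rangle\ge qn/16$, because $E\ge0$ entrywise. Since $Bs\le q^2m^2/G$,
$$\langle\mathbb EK,E\rangle\le\frac{n\|E\|_F}{\sqrt{hm}}\le\sqrt{c_1}\,qn\le\frac{qn}{32}.$$
Item 4 and duality now give $\|E\|_*\ge qn/(32C_1\sqrt{GD})\ge3c_1B$.

By (F1), $p(x)\ge(x-x^2/s)\,p(s)/s$ for all $x\ge0$, so $P(E)\ge2c_1Bp(s)/s$. By (F2), $P(L)\ge P(E)-p(m)$. Finally, $p(m)\le mp(s)/s\le c_1Bp(s)/s$ by (10). ∎

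A biased matrix can do better, because it only has to fit the spikes. Put $k_0=\lceil D\rceil$ and $k_1=\lceil100D\log m\rceil$.

**Lemma 6.** *Consider an $h'\times m$ block, $h'\le m$, with at most $2D$ samples in each column. Give the sampled entries targets $y_e\in[0,q]$, at most $n'$ of which are nonzero. For each $k\in\{k_0,k_1\}$ there is a matrix $X$ with*
$$\operatorname{rank}X\le k,\qquad\|X\|_\infty\le q,\qquad\|X\|_*\le3q\sqrt{h'n'},$$
*and with the following property.*

*(a) If $k=k_1$, then $X_e=y_e$ at every sampled entry.*

*(b) If $k=k_0$, then $X_e\ge y_e$ at every sampled entry, and the entries with $X_e\ne y_e$ carry at most $2n'$ samples in total.*

*Proof.* If $h'\le k$, extend $y$ by zeros. Now suppose $h'>k$. For the nuclear norm bound it suffices to show $\|X\|_F^2\le9q^2h'n'/k$.

(a) Let $\Gamma\in\mathbb R^{h'\times k}$ have i.i.d. standard Gaussian entries. Let $\Gamma_j$ consist of the rows sampled in column $j$, and let $y_j$ be their targets. Define column $j$ of $X$ as $\Gamma\Gamma_j^+y_j$, where $+$ denotes the pseudoinverse.

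The standard Gaussian bound $\mathbb P(\sigma_{\min}(\Gamma_j)<\sqrt k-\sqrt{2D}-x)\le e^{-x^2/2}$ gives $\sigma_{\min}(\Gamma_j)\ge\sqrt k/2$, except with probability $e^{-k/32}$. Given such a $\Gamma_j$, column $j$ fits its targets exactly. Its other entries are centered Gaussians of variance at most $4\|y_j\|_2^2/k\le8Dq^2/k$. Each exceeds $q$ in absolute value with probability at most $2m^{-6}$.

By Markov's inequality and a union bound, with probability at least $1/2-o(1)$ none of these failures occurs and the unsampled entries have sum of squares at most $8q^2h'n'/k$. The sampled entries add at most $q^2n'$.

(b) Partition the rows uniformly at random into $k$ groups whose sizes differ by at most one. Within each column, let $X$ be constant on each group and equal to the largest target there, or zero if there is none. Then $\operatorname{rank}X\le k$ and $\|X\|_F^2\le2q^2h'n'/k$.

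A mismatch requires another row of the same group to have a nonzero target in the same column. Two given rows share a group with probability at most $1/k$. The expected number of samples at mismatched entries is therefore at most $n'\cdot2D/k\le2n'$, and some partition achieves this. ∎

### A.2 Proof of Theorem 1

**Part 1: the sparse component.** Let $V_e=\sum(3+|\sigma\xi_i|)$, where the sum is over the samples at $e$. Replacing an entry $S_e=s$ by zero increases the loss by at most $2|s|V_e/N$ and decreases the penalty by at least $|s|\phi(1)$.

We have $\mathbb E\exp(V_e)\le C\exp(C\nu n/m^2)$. By (4), Markov's inequality and a union bound, $\max_eV_e<N\phi(1)/2$ with probability at least $1-m^{-2}$. On this event $\hat S=0$, so $\|\hat S-S_0\|_F^2\le s_0$. Its complement contributes at most $8m^{-2}$ to the risk. We work on this event from now on.

**Part 2: the basic inequality.** Put $\Delta=\hat L-L_0$ and $x=\|\Delta\|_F/\sqrt r$. Subadditivity of $p$, Jensen's inequality and Mirsky's inequality give
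$$\sum_{j\le r}\big[p(\sigma_j(L_0))-p(\sigma_j(\hat L))\big]\le rp(x).$$
Weyl's inequality gives $\sigma_j(\hat L)\ge\sigma_{j+r}(\Delta)$, so $\sum_{j>r}p(\sigma_j(\hat L))\ge P(\Delta)-2rp(x)$. Therefore
$$P(L_0)-P(\hat L)\le3rp(x)-P(\Delta).$$
Also $NP(\Delta)\ge C_0\Psi(\Delta)$, by (4) and (F1). Expanding $Q(\hat L,0)\le Q(L_0,0)$ now yields
$$\tfrac n4\|\Delta\|_\Pi^2\le Z_1+Z_2+Z_3+3Nrp(x),\tag{11}$$
where, with $\xi=(\xi_i)_{i\le n}$,
$$Z_1=\sup_{\|A\|_\infty\le2}\big\{\tfrac n4\|A\|_\Pi^2-\tfrac12\|\mathcal TA\|_2^2-\tfrac{C_0}2\Psi(A)\big\},$$
$$Z_2=\sup_A\big\{2\langle\sigma\xi,\mathcal TA\rangle-\tfrac12\|\mathcal TA\|_2^2-\tfrac{C_0}2\Psi(A)\big\},\qquad Z_3=4\sum_{i>n}(1+|\sigma\xi_i|).$$
All three variables are nonnegative.

**Part 3: the stochastic terms.** Clearly $\mathbb EZ_3\le8s_0$. For large $C_0$, (F3) and Lemma 3 give $\mathbb EZ_2\le Cm$.

For $Z_1$ we use offset symmetrization, as in [11]. Write $A_i=\langle T_i,A\rangle$, and define $A_i'$ from an independent copy of the design. We have
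$$\tfrac14A_i'^2-\tfrac12A_i^2=\tfrac38(A_i'^2-A_i^2)-\tfrac18(A_i'^2+A_i^2).$$
Jensen's inequality and random exchanges of $T_i$ with $T_i'$ give
$$\mathbb EZ_1\le2\,\mathbb E\sup_{\|A\|_\infty\le2}\Big\{\tfrac38\sum_i\epsilon_iA_i^2-\tfrac18\|\mathcal TA\|_2^2-\tfrac{C_0}4\Psi(A)\Big\}.$$
By (F4), we may replace $\epsilon_iA_i^2$ with $4\epsilon_iA_i$. Then (F3) and Lemma 3 give $\mathbb EZ_1\le Cm$.

**Part 4: conclusion.** Assumption 2 gives $\|\Delta\|_F^2\le\nu m^2\|\Delta\|_\Pi^2+4s_0$. By (4) and (6), $\nu m^2p(\tau)=C_0\tau^2$. Using $p(x)\le p(\tau)(1+x/\tau)$ and $N\le3n/2$ in (11), we obtain
$$\|\Delta\|_F^2\le\frac{4\nu m^2}n(Z_1+Z_2+Z_3)+4s_0+18C_0\big(r\tau^2+\sqrt r\,\tau\|\Delta\|_F\big).$$
The last term is at most $Cr\tau^2+\frac12\|\Delta\|_F^2$. Rearrange, take expectations, and apply (6). ∎

### A.3 Proof of Theorem 2

For $k\in\{k_0,k_1\}$, define
$$s_k=\frac{\sqrt q\,B}k\le qa_*,\qquad \psi_k=\frac{Bp(s_k)}{s_k}=\frac{kp(s_k)}{\sqrt q}.$$
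The numbers $\psi_k$ and $\kappa$ are deterministic, so the example may depend on them.

**Part 1: a weak penalty, $\psi_{k_0}\le\kappa$.** Take the boundary example with $L_0=J$, and work on $\mathcal A$. The targets $y_e=\bar Y_e^{\,c}-(1-q)$ lie in $[0,q]$ and vanish at entries without a spike.

Apply Lemma 6 separately to the heavy and light blocks. By item 2, both satisfy $h'n'\le4qmn/G$. Each resulting matrix therefore has nuclear norm at most $6\sqrt qB$. By (F1), its penalty is at most $6\sqrt q\,\psi_k$.

Stack the two matrices into $X$, and let $L^{(k)}=(1-q)J+X$. This matrix is feasible. By (10), $p(m)\le\sqrt q\,\psi_k$, so (F2) gives
$$P(L^{(k)})\le13\sqrt q\,\psi_k .$$

For $k=k_1$, all brackets in (8) vanish. For $k=k_0$, a mismatched entry has $y_e<X_e\le q$. Its mean $\bar Y_e$ was therefore not clipped, and its bracket is at most $K_e\rho_1(q)=K_e\kappa/n$. These entries carry at most $8qn$ samples, so the brackets sum to at most $8q\kappa$. Using $\psi_{k_0}\le\kappa$, we conclude that
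$$F(\hat L)\le\min\{F(L^{(k_0)}),F(L^{(k_1)})\}\le21\sqrt q\,\min\{\kappa,\psi_{k_1}\}<c_1\min\{\kappa,\psi_{k_1}\}.$$
Lemma 5 with $s=s_{k_1}$ now forces
$$\|\hat L-L_0\|_F^2>c_1Bs_{k_1}=\frac{c_1q^{5/2}m^2D}{Gk_1}\ge\frac{cm^2}{G\log m}.$$

**Part 2: a strong penalty, $\psi_{k_0}>\kappa$.** Since $k_0\le2D$ and $s_{k_0}\le a_*$, in this case
$$\kappa\le2Dp(a_*)/\sqrt q .\tag{12}$$
Use the *checkerboard design*. It has $\pi_e=1/(\nu m^2)$ on the two off-diagonal quadrants and $\pi_e=(2-1/\nu)/m^2$ on the other two. Its marginals are uniform, and it satisfies Assumption 2. Take $\sigma=0$.

Let $r'$ be the largest power of two not exceeding $r$. Put
$$c_2=\frac{q^{5/2}}{160},\qquad t_0=\min\Big\{c_2\tau,\frac m{2\sqrt{r'}}\Big\},\qquad b=\Big\lfloor\frac{t_0}{\sqrt{r'}}\Big\rfloor,\qquad t=b\sqrt{r'}.$$
Because $\tau^2\ge m$ and $r'\le m/\log m$, we have $b\ge1$. Hence $t_0/2\le t\le t_0$ and $r'b\le m/2$.

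Take a Hadamard matrix of order $r'$ and replace each entry by a constant $b\times b$ block. Place the result in an off-diagonal quadrant, and let $L_0$ vanish elsewhere. Then $L_0$ has $r'$ nonzero singular values, all equal to $t$, and $r't^2$ nonzero entries. By (10), (12), (6) and (F1),
$$\mathbb EF(0)\le\frac\kappa{q^2}\cdot\frac{r't^2}{\nu m^2}\le2q^{-5/2}r'p(\tau)\frac{t^2}{\tau^2}\le4q^{-5/2}r'\frac t\tau\,p(t/2)\le\frac{r'p(t/2)}{40}.\tag{13}$$
By Markov's inequality, with probability at least $1/2$ we have $P(\hat L)\le F(0)\le r'p(t/2)/2$. On this event at most $r'/2$ singular values of $\hat L$ reach $t/2$. Mirsky's inequality gives
$$\|\hat L-L_0\|_F^2\ge r't^2/8\ge c\min\{r\tau^2,m^2\}.$$
Together with (6), this proves (5). ∎

### A.4 Proof of Corollary 1 and Proposition 1

**Proof of Corollary 1.** The order of $\mathcal R(p)$ follows from Theorems 1 and 2. Theorem 1 with the rank penalty gives the minimax upper bound.

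The minimax lower bound is the usual argument by unobserved cells. In an off-diagonal quadrant of the checkerboard design, choose $r$ disjoint groups of $b=\lfloor\nu m^2/n\rfloor$ columns. They fit by (7). Let $L_0$ be an independent random sign on each cell formed by one row of the quadrant and one group, and zero elsewhere. Its rank is at most $r$. Each cell is unobserved with probability at least $(1-1/n)^n\ge1/4$. For any noise distribution, the Bayes risk is therefore at least $rb/(8m)\ge\nu rm/(16n)$.

For TL1, put $u=a_1/a_*$ and $\omega=\tau/a_*=\sqrt{\nu G\Lambda}$. Then $\Lambda=\omega(1+u)/(u+\omega)$, so
$$\tfrac12\min\{\omega,1+u\}\le\Lambda\le1+u .$$
If $\Lambda\ge\omega/2$, then $\Lambda\ge\nu G/4$. Since always $\Lambda\le\nu G$, both bounds follow. ∎

**Proof of Proposition 1.** Use the noise (9), and let $A$ be a large universal constant. If $a_1\le Aa_*$, then $\Lambda\le1+A$ and the Bayes bound above suffices. If $\psi_{k_0}\le\kappa$, Part 1 of Section A.3 applies. We may therefore assume $a_1>Aa_*$ and (12).

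Condition (4) gives $\phi(s)\ge2s/n$ on $[0,1]$, so $\kappa=q^2$. Hence
$$Dp(Aa_*)\ge\tfrac A2Dp(a_*)\ge Aq^{5/2}/4 .\tag{14}$$
Take $\Pi$, $L_0$ and $t$ from Part 2 of Section A.3. Both $\tau$ and $m/\sqrt{r'}$ are at least $Ga_*$. For large $G$ we thus have $t/2\ge Aa_*$ and $\sqrt G\ge A$.

The checkerboard satisfies Assumption 1 with $G$ replaced by $1$. So the bound $\mathbb EZ_2\le Cm$ holds with $\sqrt G\,a_*$ in place of $a_*$ in the definition of $\Psi$. By (14), $nP\ge C_0\Psi$ for this version of $\Psi$ when $A$ is large.

As in Section A.2, $\hat S=0$ with probability at least $1-m^{-2}$. On that event, $Q(\hat L,0)\le Q(0,0)$ gives
$$\tfrac n2P(\hat L)\le2\|\mathcal TL_0\|_2^2+Z_2 .$$
By (13) and (14), for large $A$,
$$\mathbb E\big[P(\hat L)\mathbf 1\{\hat S=0\}\big]\le\frac{4r't^2}{\nu m^2}+\frac CD\le\frac{r'p(t/2)}8 .$$
Markov's and Mirsky's inequalities finish the proof as before. ∎

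### A.5 Proof of Theorem 3

We modify the boundary example on some light rows. Let $c_3>0$ be a sufficiently small constant depending only on $q$, and put
$$b=\big\lfloor c_3\min\{\nu^2Gm/D,\ m/r\}\big\rfloor .$$
For large $\nu$ and $m$ we have $b\ge1$.

Let $m'$ be the largest power of two not exceeding $m$. Choose $r-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $m'$. Multiply them by $q$, pad them with zeros to length $m$, and repeat each one $b$ times. Call the resulting matrix $W$. Let $L_0$ equal $W$ on a set $R$ of $(r-1)b\le c_3m$ light rows, and $1$ elsewhere.

The rows of $W$ are orthogonal to the all-ones vector. Thus $L_0$ has rank $r$, and
$$\sigma_2(L_0)=\dots=\sigma_r(L_0)=t:=q\sqrt{bm'}\le\nu Ga_*\le a_1 .$$

Let $n_R$ count the samples in the rows $R$. We work on the event
$$\mathcal A\cap\{n_R\le10D|R|/\nu\}.$$
It has probability at least $4/5$ and does not depend on the hyperparameters. Fix any hyperparameters allowed by the theorem, and write $p(x)=\lambda x/(1+x/a_1)$.

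**Part 1: $\lambda B\le\kappa$.** Let $L^\circ$ equal $\bar Y_e^{\,c}$ at sampled entries and $(L_0)_e-q$ elsewhere. It is feasible, and all its brackets in (8) vanish.

The matrix $X=L^\circ-(L_0-qJ)$ is supported on entries with a spike. Its entries lie in $[0,q]$ outside $R$ and in $[0,1]$ on $R$. A block with $h'$ rows has nuclear norm at most $\sqrt{h'}$ times its Frobenius norm. Applying this to the heavy rows, the light rows outside $R$, and $R$, we get
$$\|X\|_*\le4\sqrt qB+\sqrt{|R|n_R}\le4\sqrt qB+c_3m\sqrt{10D/G}\le5\sqrt qB .$$
By (7), $r\le D/G$. Together with (10), this gives
$$\|L_0-qJ\|_*\le2m+(r-1)t\le2m+qm\sqrt{c_3r}\le2\sqrt qB .$$
Hence $F(\hat L)\le P(L^\circ)\le7\sqrt q\,\lambda B<c_1\lambda B/2$.

For $s=qa_*\le a_1$ we have $p(s)/s\ge\lambda/2$. Lemma 5 therefore gives
$$\|\hat L-L_0\|_F^2>c_1Bs=c_1q^2m^2/G .$$

**Part 2: $\lambda B>\kappa$.** Obtain $L'$ from $\hat L$, and $L_0'$ from $L_0$, by setting the rows $R$ to zero. Then $L'$ is feasible and $L_0'$ has rank one.

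All observations in the rows $R$ lie in $[-2q,1]$. From $F(\hat L)\le F(L')$ and (10),
$$P(\hat L)-P(L')\le\frac{n_R\kappa}{nq^2}\le\frac{10(r-1)b\lambda}{q\nu}\sqrt{\frac DG}\le\frac{15\sqrt{c_3}}{q^2}(r-1)\lambda t\le\frac{(r-1)\lambda t}8 .\tag{15}$$
Here we used $\sqrt b\le\nu\sqrt{c_3Gm/D}$ and $\sqrt{bm}\le\sqrt2\,t/q$.

On the other hand, $\sigma_j(\hat L)\ge\sigma_j(L')$ for all $j$, and $p'\ge\lambda/4$ on $[0,t]$. Mirsky's inequality, applied to the pairs $(\hat L,L_0)$ and $(L',L_0')$, gives
$$\begin{aligned}P(\hat L)-P(L')&\ge\frac\lambda4\sum_{j=2}^r\Big[\min\{\sigma_j(\hat L),t\}-\min\{\sigma_j(L'),t\}\Big]\\&\ge\frac\lambda4\Big[(r-1)t-2\sqrt{r-1}\,\|\hat L-L_0\|_F\Big].\end{aligned}$$
Comparing this with (15), we conclude that
$$\|\hat L-L_0\|_F^2\ge\frac{(r-1)t^2}{16}\ge c\,m^2\min\Big\{\frac{\nu^2Grm}n,\ 1\Big\}.$$
The two parts cover all hyperparameters on the same event. ∎
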